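# WHAT DOES STABILITY UNDER LEARNING RULE OUT IN THE AZARIADIS MODEL?

Claude

*Autonomous unpublished manuscript*

Local stability under the learning rule of Woodford (1990) is examined as a hypothesis about observable time series. Suppose that an Azariadis economy has a stationary monetary equilibrium other than the steady state and satisfies one regularity condition. Then every stationary monetary equilibrium is a limit, in finite-dimensional distributions, of locally stable finite-state sunspot equilibria. Preferences are held fixed, but the number of sunspot states is not bounded. If stability must also survive the addition of further sunspot variables, the same is true when relative risk aversion equals one somewhere in the range of equilibrium output. Otherwise the limits are exactly the equilibria that satisfy a single moment inequality. In both cases there is a two-state sunspot equilibrium with this stronger kind of stability.

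KEYWORDS: Sunspots, learning, equilibrium selection, testable implications, overlapping generations.

STABILITY UNDER ADAPTIVE LEARNING is widely used to choose among rational expectations equilibria. Lucas (1986) recommended it for the overlapping generations model of money. Woodford (1990) showed that, in the version of that model due to Azariadis (1981), learning can lead to a sunspot equilibrium, so that the criterion need not select the monetary steady state. It does reject many equilibria, however, and one might expect it to narrow the predictions of the model considerably.

But the criterion is applied to one sunspot variable at a time, and an outside observer sees prices and output without knowing which variable agents watch. Suppose that this observer knows preferences exactly, and knows that the economy is in a stationary equilibrium in which money is valued. What more can be said about the data if the equilibrium is also known to be stable under learning?

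We answer this question for both of Woodford's notions of local stability, under his assumptions on preferences and one regularity condition. *Weak* stability, which concerns agents who watch only the sunspot that drives the equilibrium, adds nothing. Every stationary equilibrium can be approximated arbitrarily well in distribution by weakly stable ones, if the number of sunspot states is unrestricted (Theorem 1). *Strong* stability, which must persist when agents watch other sunspots too, adds at most the inequality

$$E\log\left|\frac{u'(n_t)+n_tu''(n_t)}{v'(n_t)+n_tv''(n_t)}\right|\le 0,$$

where $n_t$ is output and $u(c)-v(n)$ is utility. If the numerator never vanishes in the range of equilibrium output, this inequality describes the closure of the strongly stable equilibria exactly. If it vanishes somewhere in that range, strong stability adds nothing either (Theorem 2).

The closest earlier results concern particular families of equilibria. Evans (1989) found two-state sunspot equilibria to be fragile for a parametric class of preferences, and Woodford left open whether a sunspot equilibrium can be strongly stable. Evans and Honkapohja (1994) showed that sunspot equilibria near a deterministic cycle inherit its weak or strong expectational stability, which gives examples whenever a suitably stable cycle exists. Evans and Honkapohja (2003) found weakly stable sunspot equilibria near an indeterminate steady state, and Desgranges and Negroni (2003) obtained existence results for eductive stability. Evans and McGough (2020) and Branch, McGough, and Zhu (2022) obtain stable sunspot fluctuations by relaxing rational expectations. To our knowledge, the set of all time series compatible with stability has not been determined before.

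Our conclusion resembles those of Fudenberg, Kreps, and Levine (1988) and Weinstein and Yildiz (2007) on refinements in games. Those authors perturb payoffs or beliefs about payoffs. Here the economy is fixed, only the extrinsic signal changes, and every approximating process is an exact equilibrium.

Section 1 describes the stationary equilibria, and Section 2 the learning rule. Section 3 treats weak stability and explains the construction. Section 4 treats strong stability, and Section 5 concludes. The longer proofs are in the Appendix.

## 1. STATIONARY EQUILIBRIA OF THE AZARIADIS MODEL

Agents live for two periods. They produce $n$ when young, sell it for money, and consume $c$ when old. The money stock is constant. We maintain Woodford's assumptions throughout.

ASSUMPTION (A): *$u$ is $C^2$ on $(0,\infty)$ and $v$ is $C^2$ on $[0,\hat n)$, where $\hat n<\infty$. Moreover $u'>0>u''$, $v'>0$, $v''>0$, $u'(c)\to\infty$ as $c\to0$, and $v'(n)\to\infty$ as $n\to\hat n$.*

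Put $U(n)=nu'(n)$ and $V(n)=nv'(n)$. The function $V$ is an increasing diffeomorphism of $(0,\hat n)$ onto $(0,\infty)$, so we may measure output by $x=V(n)$. Let $\phi=U\circ V^{-1}$. A *stationary equilibrium* is a strictly stationary positive process satisfying the first-order condition

$$(1.1)\qquad x_t=E[\phi(x_{t+1})\mid x_t,x_{t-1},\dots].$$

Thus money is valued in all the equilibria that we consider. If the condition holds for a larger information set, then (1.1) follows by iterated expectations. The price level is inversely proportional to $n_t$, so the law of $\{x_t\}$ describes prices and returns as well.

Let $\mathcal E$ be the convex set of laws of stationary equilibria. Convergence of laws always means weak convergence of all finite-dimensional distributions.

The map $\phi$ is $C^1$, and $\phi(x)/x=u'(n)/v'(n)$ decreases strictly from $\infty$ to $0$. There is therefore a unique steady state $x^*=V(n^*)$, and

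$$(1.2)\qquad \phi(x)>x\ \text{ for }x<x^*,\qquad \phi(x)<x\ \text{ for }x>x^*.$$

As in Grandmont (1986), the possible fluctuations are governed by intervals that are covered by their own images.

LEMMA 1: *There is a compact interval $K=[a,b]\subset(0,\infty)$ with $\phi(K)=K$ and the following properties.*

(i) *$K$ contains every compact interval $I\subset(0,\infty)$ with $I\subset\phi(I)$. In every stationary equilibrium, $x_t\in K$ almost surely.*

(ii) *If $a<b$, and $c,c'\in K$ satisfy $\phi(c)=b$ and $\phi(c')=a$, then $c<x^*<c'$.*

(iii) *If $a<b$, $\phi(a)=b$, and $\phi(b)=a$, then $0\le\phi'(a)\phi'(b)\le1$.*

PROOF: Let $a_0=\inf_{x\ge x^*}\phi(x)$ and $b_0=\sup_{x\ge a_0}\phi(x)$. Since $U$ is positive and continuous on $(0,\hat n]$, we have $0<a_0\le x^*\le b_0<\infty$. By (1.2), $\phi$ maps $[a_0,\infty)$ into $K_0=[a_0,b_0]$. Hence $K=\bigcap_k\phi^k(K_0)$ is a compact interval with $\phi(K)=K$.

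Suppose $I\subset\phi(I)$. Then $\min I=\phi(z)\le z$ for some $z\in I$, so $z\ge x^*$ and $\min I\ge a_0$. Thus $I\subset K_0$, and by iteration $I\subset K$.

Next let $g(x)=\max(a_0-x,0)$. In a stationary equilibrium, Jensen's inequality gives $Eg(x_t)\le Eg(\phi(x_t))$. But $g(\phi(x))\le g(x)$, strictly if $x<a_0$. Hence $x_t\ge a_0$ almost surely, and repeated use of (1.1) gives $x_t\in K$.

In (ii), (1.2) gives $c\le x^*\le c'$. If $c=x^*$, then $b=x^*$, so $c'=x^*$ and $a=b$. The case $c'=x^*$ is symmetric.

In (iii), both derivatives are nonpositive because $\phi(K)=K$. If their product exceeded one, then for $a'$ slightly below $a$ we would have $\phi(a')>b$ and $\phi^2(a')<a'$. The interval $[a',\phi(a')]$ would then contradict (i). Q.E.D.

If $a=b$, the steady state is the only stationary equilibrium and there is nothing to select. We shall therefore assume:

CONDITION (R): *$a<b$; and if $\phi(a)=b$ and $\phi(b)=a$, then $\phi'(a)\phi'(b)\ne1$.*

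The second clause is Woodford's regularity condition, applied to a single two-period cycle. It cannot simply be dropped.[1] Condition (R) holds automatically if $\phi$ has a strict global maximum at a point $c$ with $\phi^2(c)<c<\phi(c)$, the configuration that underlies the complicated cycles of Grandmont (1985). For then $[\phi^2(c),\phi(c)]\subset K$ by Lemma 1(i), so $a\ne c$ and $\phi(a)<b$.

A *Markov equilibrium* is a pair $(\Pi,x)$, where $\Pi=(\pi_{jk})$ is an irreducible finite stochastic matrix and the positive numbers $x_j=V(n_j)$ satisfy

$$(1.3)\qquad x_j=\sum_k\pi_{jk}\phi(x_k).$$

Its law is that of $\{x_{s_t}\}$, where $s_t$ is the stationary chain with matrix $\Pi$. Following Woodford, we call it a *sunspot equilibrium* if all $\pi_{jk}$ are positive and the $x_j$ are not all equal. We call it *revealing* if the $x_j$ are distinct, so that the state can be read from current output.

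> [1] Given $v$, take a positive $C^1$ function $\phi$ that equals $2x^*-x$ on an interval centered at $x^*$, has slope in $(-1,0]$ elsewhere, and is eventually constant. Define $u'(n)=\phi(V(n))/n$, keeping $nu'(n)$ constant for $n\ge\hat n$. Then (A) holds, and $K$ is the given interval, which is filled with two-period cycles. But (1.3) has only the constant solution when all $\pi_{jk}$ are positive.

## 2. STABILITY UNDER ADAPTIVE LEARNING

In Woodford's process, agents hold an estimate $\nu_{jt}$ of the best labor supply in each sunspot state $j$. Output is $n_t=\nu_{s_t,t-1}$, and the return on money is $R_t=n_t/n_{t-1}$. In period $t$ they revise only the estimate for $j=s_{t-1}$, setting

$$(2.1)\qquad \nu_{jt}=\nu_{j,t-1}+\frac{h}{M_{jt}}\big[R_tu'(R_t\nu_{j,t-1})-v'(\nu_{j,t-1})+\varepsilon_{t-1}\big]$$

and truncating the result to an interval $[\underline n,\bar n]\subset(0,\hat n)$. We take this interval to contain $V^{-1}(K)$ in its interior. Here $h>0$, and $M_{jt}$ counts the visits to $j$ before $t$. The taste shocks $\varepsilon_t$ are bounded, i.i.d., of mean zero, and independent of the sunspot.

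The associated differential equation is $\dot n=hF(n)$, where

$$F_j(n)=n_j^{-1}\Big[\sum_k\pi_{jk}U(n_k)-V(n_j)\Big].$$

At a Markov equilibrium, conjugating $DF$ by $\operatorname{diag}V'(n_j)$ gives

$$(2.2)\qquad J=D(\Pi\Phi-I),\qquad \Phi=\operatorname{diag}\phi'(x_j),\quad D=\operatorname{diag}d(x_j),$$

where $d(V(n))=V'(n)/n>0$.

We call the equilibrium *weakly stable* if every eigenvalue of $J$ has negative real part. This is Woodford's condition for local stability. His definition also asks that agents use no superfluous information, which is so in a revealing equilibrium. The equilibrium is *strongly stable* if the eigenvalue condition continues to hold when agents also condition on any independent finite Markov chain with positive transition probabilities.[2]

A convenient sufficient condition is $\rho(\Pi|\Phi|)<1$, where $\rho$ is the spectral radius and absolute values are taken entry by entry. We then call the equilibrium *contractive*.

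LEMMA 2: *A contractive equilibrium is weakly and strongly stable.*

PROOF: This is a dominant diagonal argument, like that of Woodford's Proposition 6. The positive vector $e=\sum_{i\ge0}(\Pi|\Phi|)^i\mathbf 1$ satisfies $\Pi|\Phi|e<e$ in every coordinate. When another chain is added, the same inequality holds for the enlarged system, with $e$ depending only on the original state. If $J\xi=\lambda\xi$ with $\xi\ne0$ and $\operatorname{Re}\lambda\ge0$, then

$$|\xi_j|\le|1+\lambda/d(x_j)|\,|\xi_j|\le(\Pi|\Phi||\xi|)_j.$$

This is impossible at a state that maximizes $|\xi_j|/e_j$. Q.E.D.

The next lemma allows us to work with matrices that have zero entries.

LEMMA 3: *The law of a nonconstant weakly stable Markov equilibrium is a limit of laws of weakly stable revealing sunspot equilibria with the same number of states. The same holds with "contractive" in place of "weakly stable."*

PROOF: Since $I-\Pi\Phi$ is invertible, the implicit function theorem solves (1.3) near $x$ for all nearby positive stochastic matrices. Take such a solution. It is nonconstant, so by (1.3) there are $k,l$ with $\phi(x_k)\ne\phi(x_l)$. Move the $x_j$ slightly so that they become distinct, and restore (1.3) by shifting a little probability between columns $k$ and $l$ in each row. Both stability conditions are open, and the law depends continuously on $(\Pi,x)$ when $\Pi$ is irreducible. Q.E.D.

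Although these notions are local, they identify outcomes that the stochastic process (2.1) can reach from any starting point. Let $Q$ be the maximum of $|Ru'(Rn)-v'(n)|$ over $n\in[\underline n,\bar n]$ and $R\in[\underline n/\bar n,\bar n/\underline n]$.

PROPOSITION 1: *Suppose that $\Pr(\varepsilon_t>Q)$ and $\Pr(\varepsilon_t<-Q)$ are positive. If agents watch the sunspot of a weakly stable sunspot equilibrium, then from any initial estimates the process (2.1) converges to that equilibrium with positive probability.*

Results of this type are standard (see Benaïm (1999, Section 7)), and the Appendix gives a proof for this algorithm. The hypothesis does not involve $\Pi$, and it is compatible with an arbitrarily small variance of the shocks.

> [2] The proofs of Theorems 1 and 2 use only that $d$ is positive and continuous. Taking $d\equiv1$ gives the same theorems for expectational stability, that is, for the differential equation $\dot x=\Pi\phi(x)-x$.

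## 3. APPROXIMATION RESULTS

THEOREM 1: *Under (A) and (R), every law in $\mathcal E$ is a limit of laws of weakly stable revealing sunspot equilibria.*

The equilibrium being approximated need not be Markov or ergodic, and it need not take finitely many values. An immediate consequence concerns tests.

COROLLARY: *Under (A) and (R), consider a test whose probability of rejection is a continuous function of a finite sample $(n_1,\dots,n_r)$. If it rejects with probability at most $\alpha$ in every weakly stable sunspot equilibrium, then it rejects with probability at most $\alpha$ in every stationary equilibrium.*

Continuity is automatic if the sample is observed with an independent additive error that has a density. In that case no test of weak stability has power against any equilibrium alternative.

We now describe the construction. An *episode* is a finite rooted tree with a value in $K$ at each node and positive transition probabilities on its edges. The value at each nonterminal node must equal the expectation of $\phi$ of the next value. A random path from the root yields values $X_0,\dots,X_\tau$, where $\tau\ge1$ is its length. An episode may be attached to any terminal node that carries its initial value. Episodes with the same initial value may also be mixed, by merging their roots and weighting their first-step probabilities.

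Fix a *base point* $o\ne x^*$. A *route from $x$* is an episode with $X_0=x$ and $X_\tau=o$. A *loop* is a route from $o$. Identifying the terminal nodes of a loop $G$ with its root produces a nonconstant Markov equilibrium, whose law we denote by $\mu_G$.

Let $\mathcal B$ be the space of bounded complex functions on $\{\operatorname{Re}\lambda\ge0\}$, regarded as a real Banach space under the supremum norm. For $x\in K$ and a route $G$, define

$$w_x(\lambda)=\frac{\phi'(x)d(x)}{\lambda+d(x)},\qquad W_G=E\prod_{t<\tau}w_{X_t},\qquad A_G=E\prod_{t<\tau}|\phi'(X_t)|.$$

Put $\Lambda=\max(2,\max_K|\phi'|)$. Then $\|w_x\|=|\phi'(x)|\le\Lambda$ and $\|W_G\|\le A_G$. When a loop is attached at every terminal node of a route, the $W$'s multiply, and so do the $A$'s.

LEMMA 4: *A loop $G$ is weakly stable if $\|W_G\|<1$. It is contractive if $A_G<1$.*

PROOF: Suppose $J\xi=\lambda\xi$ with $\operatorname{Re}\lambda\ge0$, and put $\eta=\Phi\xi$. Then

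$$(1+\lambda/d(x_j))\xi_j=(\Pi\eta)_j,\qquad \eta_j=w_{x_j}(\lambda)(\Pi\eta)_j.$$

Working backward from the terminal nodes, every $\eta_j$ is a multiple of the root coordinate $\eta_0$, and $\eta_0=W_G(\lambda)\eta_0$. If $\|W_G\|<1$, then $\eta=0$, and so $\xi=0$.

If $\rho=\rho(\Pi|\Phi|)=\rho(|\Phi|\Pi)\ge1$, the Perron–Frobenius theorem gives a nonzero $\eta$ with $\eta_j=\rho^{-1}|\phi'(x_j)|(\Pi\eta)_j$. The same recursion gives $1=E\prod_{t<\tau}(|\phi'(X_t)|/\rho)\le A_G$. Q.E.D.

LEMMA 5: *Under (A) and (R), the base point can be chosen in $(a,b)$ so that:*

(i) *there is a route from every $x\in(a,b)$;*

(ii) *some loop $B$ has $A_B\le e^{-1}$;*

(iii) *the laws of loops are dense in $\mathcal E$.*

*Moreover,* (iv) *every $z\in K$ is taken with positive probability in some stationary equilibrium.*

The proof is in the Appendix. We call $B$ the *brake*. Any loop can be stabilized by appending enough copies of it. But if forecast errors are amplified at an exponential rate along the loop, braking may take a fixed fraction of all periods, and then it shows in the data. This difficulty disappears if $\phi'$ has a zero in $K$, since errors are not transmitted through that point.

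If $\phi'$ has no zero in $K$, then $\phi'<0$ on $K$, by Lemma 1(ii). Errors then change sign every period. We use this to make them cancel, by following the given equilibrium for a random length of time.[3]

LEMMA 6: *Suppose $\phi'<0$ on $K$. Let $X_0,X_1,\dots$ be the values along the Markov chain of a loop, started at the root, and put $P_k=\prod_{t=0}^kw_{X_t}$. For every integer $T\ge1$ and every $\delta>0$, there is a finite mixture $\sigma$ of bounded stopping times such that $\sigma\ge T$ and $\|EP_\sigma\|\le\delta$.*

PROOF: Fix a path and an integer $N$. For $1\le i\le N$, write $w_{X_{T+i}}=-g_i/(\lambda+d_i)$. The $g_i$ and $d_i$ lie in a fixed compact subset of $(0,\infty)$. Newton's interpolation formula at the nodes $-d_N,\dots,-d_1$ gives

$$\lambda^N=\sum_{k=0}^N(-1)^kH_k\prod_{i=k+1}^N(\lambda+d_i).$$

Here $H_0=1$, and for $k\ge1$, $H_k$ is the sum of all monomials of degree $k$ in $d_k,\dots,d_N$. Divide by $\prod_{i=1}^N(\lambda+d_i)$ and multiply by $P_T$. With $c_k=H_k/(g_1\cdots g_k)>0$, we obtain

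$$\sum_{k=0}^Nc_kP_{T+k}=P_T\prod_{i=1}^N\frac{\lambda}{\lambda+d_i}.$$

The right side has norm at most $\Lambda^{T+1}$. On the other hand, $\sum_kc_k\ge c_1=(d_1+\dots+d_N)/g_1$, which tends to infinity with $N$, uniformly over paths. We may therefore fix $N$ so that, on every path, some convex combination of $P_T,\dots,P_{T+N}$ has norm at most $\delta$.

These weights depend on the future of the path, so they do not define a stopping rule. A separation argument supplies one. There are finitely many stopping times $\sigma$ with values in $[T,T+N]$. Suppose that the convex hull of the corresponding points $EP_\sigma$ misses the closed ball of radius $\delta$ in $\mathcal B$. Then some real linear functional $\ell$ of norm one has $\ell(EP_\sigma)>\delta$ for all these $\sigma$.

By the preceding paragraph, every path has a date $k\in[T,T+N]$ with $\ell(P_k)\le\delta$. The first such date is a stopping time, and it satisfies $\ell(EP_\sigma)\le\delta$. This is a contradiction. Q.E.D.

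To prove Theorem 1, it remains to return to the base point after date $\sigma$ without spoiling the cancellation. This is done in the Appendix.

The theorem applies, for example, to a deterministic cycle along which the product of the slopes $\phi'$ exceeds one. Such a cycle is unstable, as are the nearby sunspot equilibria studied by Evans and Honkapohja (1994). There is no conflict, because those equilibria have a fixed number of states. The following result, also proved in the Appendix, shows that an unbounded number is necessary.

PROPOSITION 2: *Let $\mu$ be the law of a revealing Markov equilibrium at which $J$ has an eigenvalue with positive real part. No weakly stable Markov equilibrium has law $\mu$. In any sequence of weakly stable Markov equilibria whose laws converge to $\mu$, the number of states tends to infinity.*

> [3] The stabilizing effect of dispersed delays is known in other settings. See Bernard and Crauste (2014) on delay equations, and Dmitrishin et al. (2018) on the control of fixed points and two-period cycles with negative multipliers. Here no control may be added to the dynamics. The delay must be a stopping time of a stochastic equilibrium path.

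## 4. ADDITIONAL SUNSPOT VARIABLES

We first show that strongly stable sunspot equilibria exist in all the economies under consideration. No stable deterministic cycle is assumed.

PROPOSITION 3: *Under (A) and (R), there is a strongly stable sunspot equilibrium with two states.*

PROOF: Take $c,c'$ as in Lemma 1(ii), and set

$$(x_1,x_2)=(c,c'),\qquad \pi_{j1}=\frac{x_j-a}{b-a},\qquad \pi_{j2}=\frac{b-x_j}{b-a}.$$

Then (1.3) holds, and $\pi_{12},\pi_{21}>0$. Either $c$ is an interior maximizer of $\phi$ on $K$, so that $\phi'(c)=0$, or $c=a$, so that $\pi_{11}=0$. A similar statement holds for $c'$. Thus $\Pi|\Phi|$ has zero diagonal, and

$$\rho(\Pi|\Phi|)^2=\pi_{12}\pi_{21}|\phi'(c)\phi'(c')|.$$

This is zero unless $(c,c')=(a,b)$. In that case it is less than one, by Lemma 1(iii) and (R). Now apply Lemmas 2 and 3. Q.E.D.

For $\mu\in\mathcal E$, define

$$\chi(\mu)=E_\mu\log|\phi'(x_t)|=E_\mu\log\left|\frac{u'(n_t)+n_tu''(n_t)}{v'(n_t)+n_tv''(n_t)}\right|\in[-\infty,\infty).$$

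Note that $\phi'$ vanishes exactly where relative risk aversion $-nu''(n)/u'(n)$ equals one. By Lemmas 1(i) and 5(iv), $V^{-1}(K)$ is exactly the range of output across stationary equilibria.

THEOREM 2: *Assume (A) and (R).*

(a) *If $\phi'$ has a zero in $K$, every $\mu\in\mathcal E$ is a limit of laws of strongly stable sunspot equilibria.*

(b) *If $\phi'$ has no zero in $K$, then $\mu\in\mathcal E$ is such a limit if and only if $\chi(\mu)\le0$.*

*In both cases the approximating equilibria can be chosen to be revealing and contractive.*

PROOF OF NECESSITY IN (b): Here $\phi'<0$ on $K$, and $\chi$ is continuous on $\mathcal E$. It is therefore enough to consider one strongly stable sunspot equilibrium $(\Pi,x)$. Let $e$ be a positive vector with $\Pi|\Phi|e=\rho e$.

Suppose $\rho>1$, and choose $\theta\in(1/\rho,1)$. Add an independent symmetric two-state sunspot whose second eigenvalue is $-\theta$. On vectors of the form $\xi\otimes(1,-1)$, the enlarged matrix (2.2) acts as $D(\theta\Pi|\Phi|-I)$. This matrix has nonnegative off-diagonal entries and maps $e$ to a strictly positive vector. By the Perron–Frobenius theorem it has a positive eigenvalue, contrary to strong stability. Hence $\rho\le1$.

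By Jensen's inequality,

$$\log\rho+\log e_j\ge\sum_k\pi_{jk}\big(\log|\phi'(x_k)|+\log e_k\big).$$

Averaging with the stationary distribution of $\Pi$ gives $\chi\le\log\rho\le0$. Q.E.D.

The remaining assertions are proved in the Appendix.

The two cases differ most clearly when the steady state is indeterminate, that is, when $\phi'(x^*)<-1$. The steady state is then not strongly stable. In case (b), which includes constant relative risk aversion above one, it has $\chi>0$. Strong stability therefore imposes a positive lower bound on $E(n_t-n^*)^2$, whatever sunspot agents use. In case (a) there is no such bound, and strongly stable equilibria come arbitrarily close in distribution to constant output and prices. The zero of $\phi'$ that makes this possible may lie far from the steady state.

## 5. CONCLUSION

For a given sunspot variable, learning discriminates among equilibria. When the variable is unknown and may have any finite number of states, weak stability places no restriction on the closure of the set of equilibrium laws in a regular Azariadis economy. Strong stability places at most one, which is linear in the marginal distribution of output. In particular, neither criterion adds a separate restriction on serial dependence.

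Sharper predictions must therefore rest on something more. Proposition 2 shows that a bound on the number of sunspot states is one possibility. Another is a lower bound on the probability of convergence, about which Proposition 1 says nothing. We have not determined which laws can be approximated by equilibria that are reached with probability one.

## APPENDIX

Throughout, $f$ is a continuous function on $K^{r+1}$, and $\mu(f)$ is its expectation at $r+1$ consecutive values. For a loop $G$, the renewal formula for stationary distributions gives

$$(a.1)\qquad E\tau\cdot\mu_G(f)=E\sum_{t<\tau}f(X_t,\dots,X_{t+r}),$$

where the path is continued after $\tau$ by independent copies of $G$. At most $r$ terms of the sum depend on this continuation.

PROOF OF LEMMA 5: We write $z_k=\phi^k(o)$. For $k\ge1$, the deterministic path $z_k,z_{k-1},\dots,z_0$ is a route, which we call the descent from $z_k$. There are two cases.

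*Case I: $\phi$ takes the value $a$ or $b$ at an interior point of $K$.* Let $o$ be such a point. Then $o\ne x^*$ by Lemma 1(ii), and $\phi'(o)=0$. Suppose $\phi(o)=b$; the other possibility is symmetric. Choose $c'\in K$ with $\phi(c')=a$, so that $x^*<c'\le b=z_1$.

By (1.2), the sequence $z_1,z_2,\dots$ decreases while it remains in $[c',b]$. That interval contains no fixed point, so $z_{k+1}<c'$ for some $k\ge1$. Thus $c'$ is a convex combination of $\phi(o)$ and $\phi(z_k)$. A lottery between $o$ and $z_k$, followed by the descent, is a route from $c'$.

Every $x\in K$ is a convex combination of $\phi(o)$ and $\phi(c')$. Hence all points of $K$ have routes of uniformly bounded length. Every loop has $A=0$. This proves (i) and (ii) in Case I.

*Case II: $\phi$ maps $(a,b)$ into itself.* By Lemma 1(ii), $\phi(a)=b$ and $\phi(b)=a$. By Lemma 1(iii) and (R), this cycle is attracting. Choose $o\in(a,x^*)$ so close to $a$ that $z_{2k}\to a$ and $z_{2k+1}\to b$ at a geometric rate.

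Put $\Delta(x)=\min(x-a,b-x)/(b-a)$. There is a constant $C$ such that $x\in(a,b)$ lies between $\phi(z_k)$ and $\phi(z_{k+1})$ whenever $k\ge C(1+|\log\Delta(x)|)$. A lottery between $z_k$ and $z_{k+1}$, followed by the descent, is then a route from $x$. So $x$ has a route of length

$$(a.2)\qquad O(1+|\log\Delta(x)|).$$

Now take $x=o$ and let $k\to\infty$. The resulting loops have $A\to0$, because $|\phi'(z_k)\phi'(z_{k+1})|\to\phi'(a)\phi'(b)<1$. This proves (i) and (ii) in Case II. By (a.1), the laws of these loops converge to the law of the cycle $(a,b)$.

*Entering a route.* In both cases, fix $\theta\in(0,1)$ so small that the numbers $(o-\theta y)/(1-\theta)$, $y\in K$, lie in a compact subinterval of $(a,b)$. Consider any finite lottery over routes, and let $y$ be the expectation of $\phi$ of their initial values. Form a tree with root value $o$ as follows. With probability $\theta$, move to the root of a route drawn from the lottery. With probability $1-\theta$, proceed as in a route from $(o-\theta y)/(1-\theta)$, starting with its first step. The equilibrium equation holds at $o$, so this is a loop. Its second branch can be chosen with uniformly bounded length.

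In particular, every point that has a route is visited by some loop. The only points of $K$ not covered are $a$ and $b$ in Case II, and they lie on a cycle. This proves (iv).

*Density.* The closure of the set of loop laws is convex. To see this, repeat each of two loops $N$ times and mix the results with probabilities $p$ and $1-p$. By (a.1), as $N\to\infty$ the law tends to the combination of the two laws with weights proportional to $pE\tau_1$ and $(1-p)E\tau_2$.

Let $\{x_t\}$ have law $\mu\in\mathcal E$. In Case II, (1.1) shows that $x_t=a$ forces $x_{t+1}=b$, and that $x_t=b$ forces $x_{t+1}=a$. By stationarity, the events $\{x_t\in\{a,b\}\}$ therefore coincide almost surely. Conditioning on this event and on its complement expresses $\mu$ as a mixture of the cycle and a stationary equilibrium with values in $(a,b)$. The cycle has already been approximated. So in Case II we may assume that $\Delta(x_t)>0$ almost surely.

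Fix $T$, and divide $K$ into $\lceil\Lambda^{2T}\rceil$ cells of equal length $\eta$. Let $y_t$ be the midpoint of the cell containing $x_t$, and let $\mathcal G_t$ be generated by $y_1,\dots,y_t$. Define

$$X_T=y_T,\qquad X_t=E[\phi(X_{t+1})\mid\mathcal G_t]\quad(1\le t<T).$$

These values lie in $K$. With the nonnull atoms of the $\mathcal G_t$ as nodes, they form a finite lottery over episodes. By (1.1), $E[\phi(x_{t+1})\mid\mathcal G_t]=E[x_t\mid\mathcal G_t]$, which is within $\eta$ of $x_t$. Hence

$$\|X_t-x_t\|_\infty\le\Lambda\|X_{t+1}-x_{t+1}\|_\infty+\eta,$$

and so $\max_t\|X_t-x_t\|_\infty\le T\Lambda^T\eta\to0$ as $T\to\infty$.

Attach at each terminal node a route from $y_T$. In Case I its length is bounded. In Case II, $\Delta(y_T)$ is at least $\Delta(x_T)/2$ and at least $1/(2\lceil\Lambda^{2T}\rceil)$. By (a.2), the expected length is then at most a constant times

$$E\min\{T,\,1+|\log\Delta(x_0)|\},$$

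which is $o(T)$ by dominated convergence.

Enter this lottery from $o$ as above. The resulting loop has mean length $\theta T+o(T)$. By uniform continuity of $f$, the right side of (a.1) is $\theta T\mu(f)+o(T)$. The laws of these loops therefore converge to $\mu$. Q.E.D.

Both theorems require a bound on the effect of interrupting a loop.

LEMMA 7: *Given a loop $G$ and a function $f$, there is a constant $C$ with the following property. Suppose that a loop $G'$ follows the Markov chain of $G$ from the root until $\sigma\ge1$, a finite mixture of bounded stopping times, and then continues in any way until it ends at $\tau'\ge\sigma$. Then*

$$|\mu_{G'}(f)-\mu_G(f)|\le\frac{C+2\|f\|_\infty E(\tau'-\sigma)}{E\sigma}.$$

PROOF: For the uninterrupted chain $s_t$ of $G$, put

$$g(j)=E[f(X_0,\dots,X_r)\mid s_0=j]-\mu_G(f).$$

Since $g$ has stationary mean zero and $\Pi$ is irreducible, $g=\psi-\Pi\psi$ for some $\psi$. The Markov property and optional stopping give

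$$E\sum_{t<\sigma}\big[f(X_t,\dots,X_{t+r})-\mu_G(f)\big]=\psi(s_0)-E\psi(s_\sigma).$$

The right side is bounded independently of $\sigma$. Passing to $G'$ changes at most $r$ of these terms and adds $\tau'-\sigma$ more. Apply (a.1) to $G'$, and use $E\tau'\ge E\sigma$. Q.E.D.

PROOF OF THEOREM 2, COMPLETED: Let $\mathcal C$ be the closure of the set of laws of loops with $A<1$. By Lemmas 2–4, it suffices to show that the laws in question belong to $\mathcal C$.

First let $G$ be a loop with $\chi(\mu_G)<0$. The variable $\sum_{t<\tau}\log|\phi'(X_t)|$ takes finitely many values, possibly including $-\infty$, and has mean $\chi(\mu_G)E\tau<0$. Truncate it from below to obtain a bounded variable $Y$ with $EY<0$.

Run $G$ a total of $N$ times, and let $S_N$ be the sum of the $N$ values of $Y$. Then run the brake $\kappa=1+\lceil\max(S_N,0)\rceil$ times. The resulting loop satisfies

$$A\le Ee^{S_N-\kappa}\le e^{-1}.$$

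By the law of large numbers, $E\kappa=o(N)$. Lemma 7 now gives $\mu_G\in\mathcal C$.

The function $\chi$ is upper semicontinuous on $\mathcal E$, since it is the decreasing limit of the continuous functions $E_\mu\max(\log|\phi'(x_t)|,-i)$. By Lemma 5(iii), any $\mu$ with $\chi(\mu)<0$ is thus a limit of loop laws with $\chi<0$. Hence it belongs to $\mathcal C$.

Next suppose $\chi(\mu)=0$. Jensen's inequality gives $\chi(\mu_B)<0$. Since $\chi$ is affine, $(1-p)\mu+p\mu_B\in\mathcal C$ for $0<p<1$, and so $\mu\in\mathcal C$. This proves (b).

In case (a), Lemma 5(iv) provides $\mu'\in\mathcal E$ with $\chi(\mu')=-\infty$. For any $\mu\in\mathcal E$ and $0<p<1$, the law $(1-p)\mu+p\mu'$ has $\chi=-\infty$ and so belongs to $\mathcal C$. Let $p\to0$. Q.E.D.

For Theorem 1 we need routes that transmit errors in almost exactly the same way from different starting points. They are obtained by coupling two sums of independent variables, a standard device (see Lindvall (1992)). Let $\bar\tau$ be the mean length of the brake.

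LEMMA 8: *Assume (A) and (R), and suppose $\phi'<0$ on $K$. Let $S\subset(a,b)$ be finite and $\epsilon>0$. There are $\beta\in\mathcal B$ and $C_1\ge1$ such that, for each $x\in S$ and each integer $\kappa\ge0$, some route $G(x,\kappa)$ from $x$ satisfies*

$$\|W_{G(x,\kappa)}/w_x-\beta\|\le C_1e^{-\kappa},\qquad E\tau\le C_1+\epsilon\kappa\bar\tau.$$

PROOF: We are in Case II. Choose $x^-\in(a,\min S)$ so close to $a$ that $\phi^2(x^-)<x^-$ and $\phi(x^-)>\max S$. Then choose $x^+>\max S$ slightly below $\phi(x^-)$, so that

$$\phi(x^+)<x^-<x^+<\phi(x^-).$$

Every value in $[x^-,x^+]$ can now be followed by a lottery between $x^-$ and $x^+$ that satisfies the equilibrium equation and gives both outcomes positive probability.

Starting at $x\in S$, draw these lotteries repeatedly. Let $Z_x$ be the number of visits to $x^+$ before the $k$th visit to $x^-$. Then

$$Z_x=Y_x+Y_1+\dots+Y_{k-1}.$$

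The terms are independent and finite. Only the law of $Y_x$ depends on $x$. The others are identically distributed, and take each of the values $0$ and $1$ with positive probability.

As $k\to\infty$, the total variation distance between the laws of $Z_x$ and $Y_1+\dots+Y_{k-1}$ tends to zero. Indeed, each $Y_i$ can be represented as a fair coin on $\{0,1\}$ with a fixed positive probability, and as another variable otherwise. Given which terms are coins, and given the values of the rest, the sum is a constant plus a binomial variable. A unit shift changes a binomial law, in total variation, by its largest atom. That atom tends to zero as the number of coins grows. The assertion follows by conditioning on $Y_x$.

Put $p(z)=\min_{x\in S}\Pr(Z_x=z)$. We can therefore fix $k$ and $\bar z$ so that $\sum_{z\le\bar z}p(z)\ge1-\epsilon$.

Stop drawing at the $k$th visit to $x^-$ or at the $(\bar z+1)$th visit to $x^+$, whichever comes first. In the first event, if $Z_x=z$, declare a success with probability $p(z)/\Pr(Z_x=z)$. All other outcomes are failures, and their total probability is at most $\epsilon$. Fix routes $G^-$ and $G^+$ from $x^-$ and $x^+$. After a success, attach $G^-$. After a failure, attach $G^-$ or $G^+$, as appropriate, followed by $\kappa$ copies of the brake.

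The contribution of the successes to $W/w_x$ is

$$\beta=\sum_{z\le\bar z}p(z)\,w_{x^-}^{\,k-1}\,w_{x^+}^{\,z}\,W_{G^-},$$

which depends on neither $x$ nor $\kappa$. The part of the route before the brakes has length bounded independently of $x$ and $\kappa$. Hence the failures contribute at most a constant times $e^{-\kappa}$ in norm, and the bound on the mean length also follows. Q.E.D.

PROOF OF THEOREM 1: If $\phi'$ has a zero in $K$, apply Theorem 2(a). Otherwise $\phi'<0$ on $K$. By Lemmas 3–5, it suffices to approximate the law of a given loop $G$ by laws of loops with $\|W\|<1$.

In Case II, a path that reaches $a$ or $b$ remains in $\{a,b\}$ and cannot reach $o$. So the set $S$ of values of $G$ lies in $(a,b)$. Fix $\epsilon>0$, and take $\beta$ and $C_1$ from Lemma 8. For any $T$, Lemma 6 gives $\sigma\ge T$ with $\|EP_\sigma\|\,\|\beta\|\le1/3$.

Let $G'$ follow the chain of $G$ until $\sigma$, and then follow $G(X_\sigma,\kappa)$, where

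$$\kappa=\lceil(\sigma+1)\log\Lambda+\log(3C_1)\rceil.$$

Since $\|P_\sigma\|\le\Lambda^{\sigma+1}$,

$$\|W_{G'}\|\le\|EP_\sigma\|\,\|\beta\|+E\big[\Lambda^{\sigma+1}C_1e^{-\kappa}\big]\le\tfrac23.$$

Also $E(\tau'-\sigma)\le C_2+\epsilon\bar\tau(\log\Lambda)E\sigma$, where $C_2$ does not depend on $T$. By Lemma 7, for every $f$,

$$\limsup_{T\to\infty}|\mu_{G'}(f)-\mu_G(f)|\le2\|f\|_\infty\,\epsilon\,\bar\tau\log\Lambda.$$

Neither $\bar\tau$ nor $\Lambda$ depends on $\epsilon$, which was arbitrary. Q.E.D.

PROOF OF PROPOSITION 2: The first assertion follows from the second, applied to a constant sequence. Suppose that the second fails. Along a subsequence, the number of states is fixed and the transition matrices, values, and stationary distributions converge, say to $(\tilde\Pi,\tilde x,\tilde q)$. The limit chain may be reducible. But $\tilde q$ is stationary for it, its value process has law $\mu$, and its matrix $\tilde J$ has no eigenvalue with positive real part.

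Let $(\Pi,x)$ be the given equilibrium, with $m$ states. Let $I_j$ be the diagonal projection onto those states of the limit chain that have value $x_j$. For a word $\omega=(j_0,\dots,j_r)$, define the row vector

$$y_\omega=\tilde qI_{j_0}\tilde\Pi I_{j_1}\cdots\tilde\Pi I_{j_r}.$$

Let $\mathcal Y$ be the span of these vectors, and define $\Gamma:\mathcal Y\to\mathbb R^m$ by $(\Gamma y)_j=yI_j\mathbf 1$. Then $\Gamma y_\omega$ is the probability of $\omega$ under $\mu$ times the unit vector for $j_r$. In particular, $\Gamma$ is onto.

The stationary limit chain takes only the values $x_j$, so $y_\omega\tilde\Pi=\sum_ky_{\omega k}$. Since $\mu$ is Markov, this gives $\Gamma(y_\omega\tilde\Pi)=(\Gamma y_\omega)\Pi$. Moreover, right multiplication by $\tilde\Phi$ or $\tilde D$ multiplies $y_\omega$ by $\phi'(x_{j_r})$ or $d(x_{j_r})$. Thus $\mathcal Y$ is invariant under $\tilde J$, and $\Gamma(y\tilde J)=(\Gamma y)J$ for $y\in\mathcal Y$. Every eigenvalue of $J$ is therefore an eigenvalue of $\tilde J$, which is a contradiction. Q.E.D.

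PROOF OF PROPOSITION 1: Let $n^0$ be the equilibrium output vector and $q$ the stationary distribution. On almost every sunspot path, the number of transitions from $j$ to $k$ by date $t$ is $q_j\pi_{jk}t+O(t^{2/3})$. Fix such a path. It suffices to show that convergence has positive probability given this path. The constants below may depend on the path, but not on the taste shocks or on the date $t_0$ chosen later.

Each revision is $O(1/t)$. Put $\gamma_{jk}(n)=(n_k/n_j)u'(n_k)-v'(n_j)$. Before truncation, the revision of $\nu$ in period $t$ is $(h/t)F(\nu_{t-1})+\zeta_t$, where

$$\zeta_{jt}=\sum_k\alpha_{jkt}\gamma_{jk}(\nu_{t-1})+\beta_{jt}+O(t^{-2}),$$

$$\alpha_{jkt}=h\left(\frac{1\{s_{t-1}=j,\ s_t=k\}}{M_{jt}}-\frac{\pi_{jk}}t\right),\qquad \beta_{jt}=\frac{h\,1\{s_{t-1}=j\}\,\varepsilon_{t-1}}{M_{jt}}.$$

Summation by parts gives $\sum_{i>t}\alpha_{jki}=O(t^{-1/3})$. For each $j$, the variables $t^{1/3}\beta_{jt}$ are independent, with mean zero and summable variances. By Kolmogorov's inequality and summation by parts, for all large $t_0$ the event

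$$\Omega=\Big\{\Big|\sum_{i>t}\beta_{ji}\Big|\le t^{-1/3}\text{ for all }j\text{ and all }t\ge t_0\Big\}$$

has probability at least $1/2$. The $\gamma_{jk}$ are Lipschitz, and $\nu_t$ moves by $O(1/t)$. So a further summation by parts shows that, on $\Omega$, $Z_t=\sum_{i>t}\zeta_i$ is $O(t^{-1/3})$ for $t\ge t_0$.

By weak stability, there are a Euclidean norm and constants $c,\delta>0$ such that

$$|y+sF(n^0+y)|\le(1-cs)|y|$$

for $|y|\le2\delta$ and all sufficiently small $s>0$. Take $\delta$ so small that the ball of radius $3\delta$ about $n^0$ lies strictly within the truncation bounds. Put $y_t=\nu_t-n^0+Z_t$. On $\Omega$, for large $t_0$, and as long as $t>t_0$ and $|y_{t-1}|\le2\delta$, truncation is inactive and

$$y_t=y_{t-1}+(h/t)F(n^0+y_{t-1}-Z_{t-1}).$$

Hence $|y_t|\le(1-ch/t)|y_{t-1}|+O(t^{-4/3})$. If $t_0$ is large and $|\nu_{t_0}-n^0|\le\delta$, it follows that $|y_t|$ never exceeds $2\delta$, and that $\nu_t\to n^0$.

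It remains to reach this ball. Choose $\eta>0$ so that $\varepsilon_t>Q+\eta$ and $\varepsilon_t<-Q-\eta$ both have positive probability. With positive probability, every shock before $t_0$ exceeds $Q+\eta$ in absolute value and pushes the estimate being revised toward its equilibrium value. On this event, the distance $e_M$ of an estimate from that value after its $M$th revision satisfies

$$e_M\le\max(e_{M-1}-h\eta/M,\ C/M).$$

Thus $|\nu_{t_0}-n^0|\le\delta$ if $t_0$ is large. This event involves only shocks before $t_0$, so it is independent of $\Omega$, and their intersection has positive probability. Q.E.D.

## REFERENCES

AZARIADIS, C. (1981): "Self-fulfilling Prophecies," *Journal of Economic Theory*, 25, 380–396.

BENAÏM, M. (1999): "Dynamics of Stochastic Approximation Algorithms," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709. Berlin: Springer, 1–68.

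BERNARD, S., AND F. CRAUSTE (2014): "Optimal Linear Stability Condition for Scalar Differential Equations with Distributed Delay," arXiv:1405.7333.

BRANCH, W. A., B. MCGOUGH, AND M. ZHU (2022): "Statistical Sunspots," *Theoretical Economics*, 17, 291–329.

DESGRANGES, G., AND G. NEGRONI (2003): "Expectations Coordination on a Sunspot Equilibrium: An Eductive Approach," *Macroeconomic Dynamics*, 7, 7–41.

DMITRISHIN, D., P. HAGELSTEIN, A. KHAMITOVA, A. KORENOVSKYI, AND A. STOKOLOS (2018): "Fejér Polynomials and Control of Nonlinear Discrete Systems," arXiv:1804.04537.

EVANS, G. W. (1989): "The Fragility of Sunspots and Bubbles," *Journal of Monetary Economics*, 23, 297–317.

EVANS, G. W., AND S. HONKAPOHJA (1994): "On the Local Stability of Sunspot Equilibria under Adaptive Learning Rules," *Journal of Economic Theory*, 64, 142–161.

——— (2003): "Existence of Adaptively Stable Sunspot Equilibria near an Indeterminate Steady State," *Journal of Economic Theory*, 111, 125–134.

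EVANS, G. W., AND B. MCGOUGH (2020): "Stable Near-Rational Sunspot Equilibria," *Journal of Economic Theory*, 186, 104987.

FUDENBERG, D., D. M. KREPS, AND D. K. LEVINE (1988): "On the Robustness of Equilibrium Refinements," *Journal of Economic Theory*, 44, 354–380.

GRANDMONT, J.-M. (1985): "On Endogenous Competitive Business Cycles," *Econometrica*, 53, 995–1045.

——— (1986): "Stabilizing Competitive Business Cycles," *Journal of Economic Theory*, 40, 57–76.

LINDVALL, T. (1992): *Lectures on the Coupling Method*. New York: Wiley.

LUCAS, R. E., JR. (1986): "Adaptive Behavior and Economic Theory," *Journal of Business*, 59, S401–S426.

WEINSTEIN, J., AND M. YILDIZ (2007): "A Structure Theorem for Rationalizability with Application to Robust Predictions of Refinements," *Econometrica*, 75, 365–400.

WOODFORD, M. (1990): "Learning to Believe in Sunspots," *Econometrica*, 58, 277–307.
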